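# The higher singular values of a convex process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We define singular values $\sigma_1\le\sigma_2\le\cdots$ for a closed convex process between real Banach spaces. The distance, under linear perturbation, to the processes of corank at least $k$ lies between $\sigma_k$ and $\gamma_k\sigma_k$, where $\gamma_1=1$, $\gamma_2=3$ and $\gamma_k=2.6k-1$ thereafter. The case $k=1$ is Lewis's formula for the distance to nonsurjectivity. No factor below $2k-1$ works in all Banach spaces. Between Hilbert spaces the distance is exactly $\sigma_k$. For $k\ge2$, the validity of this identity for all processes characterizes pairs of Hilbert spaces, provided the domain space is nonzero and the target space has dimension greater than $k$.

*Key words.* Convex process, singular value, Eckart–Young theorem, corank, Kolmogorov number, conic linear system.

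## 1. Introduction

The *singular values* of a square matrix $A$, listed here in increasing order, measure how far $A$ is from losing rank. In its operator norm form, the theorem of Eckart and Young (1936) says

$$\inf\{\|G\|:\ \operatorname{corank}(A+G)\ge k\}=\sigma_k(A). \tag{1.1}$$

Lewis (1999) extended the case $k=1$ to *closed convex processes* $\Phi:X\to Y$ between real Banach spaces, that is, to set-valued maps whose graph $\operatorname{Gr}\Phi$ is a closed convex cone. Write $L(X,Y)$ for the bounded linear maps, $B_X$ and $B_Y$ for the closed unit balls, and

$$\operatorname{sur}\Phi=\|\Phi^{-1}\|^{-1}=\sup\{r\ge0:\ rB_Y\subset\Phi(B_X)\}.$$

His theorem is

$$\inf\{\|G\|:\ G\in L(X,Y),\ \Phi+G\text{ not surjective}\}=\operatorname{sur}\Phi, \tag{1.2}$$

and it contains the formula of Renegar (1995) for the distance to inconsistency of a conic linear system. It has since been extended to structured perturbations (Lewis 2004, Peña 2005) and to the radius of metric regularity of nonconvex maps (Dontchev, Lewis and Rockafellar 2003, Gfrerer and Kruger 2022). These extensions all measure the first failure of surjectivity or regularity, and so correspond to $k=1$. This paper treats every $k$.

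We say $\Phi$ has *corank at least $k$* if there are linearly independent $\nu_1,\dots,\nu_k\in Y^*$ such that

$$\nu_1=\dots=\nu_{k-1}=0\quad\text{and}\quad\nu_k\ge0\quad\text{on }\Phi(X).$$

The corank of a linear map is then the codimension of its closed range. When $Y$ is separable, the corank of a process is the number of free variables that must be added to make its range dense (Note 2 in §2). We study the distance

$$\rho_k(\Phi)=\inf\{\|G\|:\ G\in L(X,Y),\ \operatorname{corank}(\Phi+G)\ge k\}.$$

A *relaxation of order $m$* of $\Phi$ is a process whose graph is either

$$\operatorname{cl}(\operatorname{Gr}\Phi+E)\ \text{ with }\dim E\le m,\qquad\text{or}\qquad\operatorname{cl}(\operatorname{span}\operatorname{Gr}\Phi+E)\ \text{ with }\dim E\le m-1,$$

where $E$ is a subspace of $X\times Y$. The second kind is needed only in nonseparable spaces. In the manner of the Courant–Fischer formula, we define the *$k$th singular value* by

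$$\sigma_k(\Phi)=\sup\{\operatorname{sur}\Psi:\ \Psi\text{ a relaxation of }\Phi\text{ of order }k-1\}.$$

In particular $\sigma_1(\Phi)=\|\Phi^{-1}\|^{-1}$. Our main result, Theorem 2.13, is that in all real Banach spaces

$$\sigma_k(\Phi)\le\rho_k(\Phi)\le\gamma_k\,\sigma_k(\Phi),\qquad\gamma_1=1,\quad\gamma_2=3,\quad\gamma_k=2.6k-1\ \ (k\ge3), \tag{1.3}$$

and that $\rho_k=\sigma_k$ when $X$ and $Y$ are Hilbert spaces.

In §3 we show that no constant below $2k-1$ can replace $\gamma_k$. Thus $\gamma_1$ and $\gamma_2$ are optimal; we do not determine the optimal constant for $k\ge3$. We also show that if $X\ne\{0\}$ and $2\le k<\dim Y$, then $\rho_k=\sigma_k$ for all processes only when both spaces are Hilbert. Section 4 gives exact formulas in Hilbert space for two other notions of corank, and §5 returns to conic linear systems.

When $\Phi$ is the inverse of a linear operator, (1.3) is an inequality between $s$-numbers in the sense of Pietsch (1974). A bound linear in $k$ for these was a long-standing conjecture, which Ullrich (2026) proved with the factor $ek$ by comparing maximal determinants of consecutive orders. We borrow that idea. We shift the determinant, much as in the barrier method of Spielman and Srivastava (2012), and add an averaging argument. The shift allows the last step of the construction to take place in a cone. It also lowers Ullrich's factor in the case of Kolmogorov numbers in real spaces (Note 3 in §2). The use of norm duality follows Lewis (1999).

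## 2. Distance to corank $k$

From now on $X$ and $Y$ are real Banach spaces, $\Phi:X\to Y$ is a closed convex process, $k$ is a positive integer, and $\inf\emptyset=+\infty$. The graph of the adjoint process, and its lineality space, are

$$C=\{(\nu,\mu)\in Y^*\times X^*:\ \langle\nu,y\rangle\ge\langle\mu,x\rangle\text{ for all }(x,y)\in\operatorname{Gr}\Phi\},\qquad\Lambda=C\cap(-C).$$

We use two standard facts. The first is norm duality (Borwein 1983; see (2.1) and (2.5) in Lewis 1999):

$$\operatorname{sur}\Phi=\inf\{\|\mu\|:\ (\nu,\mu)\in C,\ \|\nu\|=1\}. \tag{2.1}$$

The second is the open mapping theorem (Ursescu 1975, Robinson 1976):

$$\Phi\text{ is surjective}\iff\operatorname{sur}\Phi>0. \tag{2.2}$$

Say a pair $(\nu,\mu)$ *annihilates* $(x,y)$ if $\langle\nu,y\rangle=\langle\mu,x\rangle$, and write $E^\perp$ for the pairs annihilating $E$. The two kinds of relaxation have adjoint graphs $C\cap E^\perp$ and $\Lambda\cap E^\perp$. By (2.1), every real $r>\sigma_k(\Phi)$ therefore has the following property.

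**(2.3)** *Any set of at most $k-1$ points of $X\times Y$ is annihilated by a pair $(\nu,\mu)\in C$ with $\|\nu\|=1$ and $\|\mu\|<r$. If there are at most $k-2$ points, the pair can be chosen in $\Lambda$.*

Let $N(\Phi)$ be the cone of functionals in $Y^*$ that are nonnegative on $\Phi(X)$. Then $N(\Phi+G)=\{\nu:(\nu,-G^*\nu)\in C\}$, which gives a dual description of the corank.

**(2.4)** *The process $\Phi+G$ has corank at least $k$ if and only if there are pairs $c_i=(\nu_i,\mu_i)$, with $c_1,\dots,c_{k-1}\in\Lambda$ and $c_k\in C$, such that the $\nu_i$ are linearly independent and $G^*\nu_i=-\mu_i$ for each $i$.*

The lower bound in (1.3) is a dimension count.

**LEMMA 2.5 (STABILITY OF CORANK).** *If $\operatorname{corank}(\Phi+G)\ge k$ then $\|G\|\ge\sigma_k(\Phi)$.*

PROOF. Take the pairs $c_i$ in (2.4). If $\dim E\le k-1$, some nontrivial combination $(\nu,\mu)$ of them lies in $E^\perp$. After a change of sign its coefficient of $c_k$ is nonnegative, so it lies in $C$. Since $\nu\ne0$ and $\mu=-G^*\nu$, formula (2.1) gives $\operatorname{sur}\Psi\le\|G\|$ for every relaxation $\Psi$ of the first kind. For the second kind, argue in the same way with $c_1,\dots,c_{k-1}$. □

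For the upper bound we construct perturbations from (2.3). In two cases a greedy choice is enough.

**LEMMA 2.6 (PERTURBATION IN HILBERT SPACE).** *If $X$ and $Y$ are Hilbert spaces and $r>\sigma_k(\Phi)$, then $\operatorname{corank}(\Phi+G)\ge k$ for some $G$ of rank at most $k$ with $\|G\|\le r$.*

PROOF. Identify each space with its dual, and consider the quadratic form

$$q(\nu,\mu)=\|\mu\|^2-r^2\|\nu\|^2.$$

A pair is $q$-orthogonal to $(\nu_i,\mu_i)$ exactly when it annihilates $(\mu_i,r^2\nu_i)$. By (2.3) we can therefore choose $c_1,\dots,c_{k-1}\in\Lambda$ and then $c_k\in C$, mutually $q$-orthogonal and with $q(c_i)<0$. Their span has dimension $k$, and $q$ is negative definite on it. It is thus the graph of a linear map $\nu\mapsto\mu$ of norm at most $r$. Extend this map by zero on the orthogonal complement of its domain, call the result $-G^*$, and apply (2.4). □

The first case of the next lemma is the rank-one construction of Peña (2000) and Lewis (1999).

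**LEMMA 2.7 (RANKS ONE AND TWO).** *If $k\le2$ and $r>\sigma_k(\Phi)$, then $\operatorname{corank}(\Phi+G)\ge k$ for some $G$ of rank at most $k$ with $\|G\|\le(2k-1)r$.*

PROOF. Choose $(\nu_1,\mu_1)$ by (2.3), taking it in $\Lambda$ if $k=2$. Choose $y_1$ with $\langle\nu_1,y_1\rangle=1$ and $\|y_1\|\le1+\varepsilon$. For $k=1$ put $Gx=-\langle\mu_1,x\rangle y_1$.

For $k=2$, use (2.3) to choose $(\nu_2,\mu_2)\in C$ annihilating $(0,y_1)$. Choose $y_2$ with $\langle\nu_2,y_2\rangle=1$ and $\|y_2\|\le1+\varepsilon$, and put

$$Gx=-\langle\mu_1,x\rangle y_1-\langle\mu_2,x\rangle\big(y_2-\langle\nu_1,y_2\rangle y_1\big).$$

In both cases (2.4) applies and $\|G\|\le(2k-1)(1+\varepsilon)^2r$. Starting from a slightly smaller $r$ absorbs the factor $(1+\varepsilon)^2$. □

In general we choose the first $k-1$ pairs together, by maximizing a determinant. Until the end of Lemma 2.12, fix $k\ge2$ and $r>\sigma_k(\Phi)$. Put $\tau=1.2$, and give $Y^*\times X^*$ the norm $\max\{\|\nu\|,\|\mu\|/r\}$. The pairs supplied by (2.3) then have norm one.

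A *frame of order $j$* consists of linear maps

$$P=(P_1,P_2):\ell_2^j\to Y^*\times X^*,\qquad Q:\ell_2^j\to Y,$$

such that every singular value of the $j\times j$ matrix $S=Q^*P_1$ exceeds $1$. Equivalently, $R=S^TS-I$ is positive definite. It is a *$\Lambda$-frame* if $P$ maps into $\Lambda$. Its *weight* is

$$w(P,Q)=e^{-\tau(\|P\|^2+\|Q\|^2)}\det R.$$

For $y\in Y$ let $z(y)\in\mathbf R^j$ have entries $\langle P_1e_i,y\rangle$, and set

$$\omega(P,Q)=\sup\{z(y)^TR^{-1}z(y):\ y\in B_Y\}.$$

The empty frame, of order $0$, has $w=1$ and $\omega=0$.

Let $D_j$ be the supremum of the weights of the $\Lambda$-frames of order $j$, or $0$ if there are none. Since $\det R\le(\|P\|\,\|Q\|)^{2j}$, the number $D_j$ is finite. For the same reason, if $D_j>0$ then $\|P\|$ and $\|Q\|$ are bounded along any maximizing sequence.

**LEMMA 2.8 (BORDERING).**

(a) *If $D_j>0$, then $\limsup\omega(P,Q)\le\tau$ along any maximizing sequence for $D_j$.*

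(b) *Let $(P,Q)$ be a $\Lambda$-frame of order $j\le k-1$, and let $t,u,\delta>0$ satisfy $\delta<u(t-\omega(P,Q))-1$. Then one column can be appended to each of $P$ and $Q$ to give a frame $(P',Q')$ with*

$$\|P'\|^2\le\|P\|^2+t,\qquad\|Q'\|^2\le\|Q\|^2+u,\qquad\det R'\ge\delta\det R.$$

*The new column of $P'$ lies in $C$, and lies in $\Lambda$ if $j\le k-2$.*

PROOF. By the Cauchy–Schwarz inequality, appending a column $v$ to a map on $\ell_2^j$ increases the square of its norm by at most $\|v\|^2$.

(a) We may assume $j\ge1$. Take $y\in B_Y$ and $u>0$, write $z=z(y)$, and append $\sqrt u\,y$ to $Q$ to obtain $Q'$. The $(j+1)\times j$ matrix $\tilde S=Q'^*P_1$ satisfies $\tilde S^T\tilde S=S^TS+uzz^T$. Let $O$ be a linear isometry of $\ell_2^j$ onto the range of $\tilde S$. Then $(P,Q'O)$ is a $\Lambda$-frame of order $j$, in which $R$ is replaced by $R+uzz^T$. Its weight is at most $D_j$, so taking the supremum over $y$ gives

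$$w(P,Q)\big(1+u\,\omega(P,Q)\big)\le e^{\tau u}D_j.$$

Along a maximizing sequence we obtain $\limsup\omega\le(e^{\tau u}-1)/u$. Now let $u\downarrow0$.

(b) By (2.3), choose a pair $c=(\nu,\mu)$ in $C$, or in $\Lambda$ if $j\le k-2$, with $\|c\|=\|\nu\|=1$ and $Q^*\nu=0$. Choose $y\in B_Y$ with $\eta=\langle\nu,y\rangle$ close to $1$, and write $z=z(y)$. Append $\sqrt t\,c$ to $P$ and $\sqrt u\,y$ to $Q$. Then

$$S'=\begin{pmatrix}S&0\\ \sqrt u\,z^T&\sqrt{tu}\,\eta\end{pmatrix},\qquad R'=\begin{pmatrix}R+uzz^T&u\sqrt t\,\eta z\\ u\sqrt t\,\eta z^T&tu\eta^2-1\end{pmatrix}.$$

Put $\zeta=z^TR^{-1}z$, so that $\zeta\le\omega(P,Q)$. The upper left block of $R'$ is positive definite, with determinant $(1+u\zeta)\det R$. Its Schur complement is $tu\eta^2/(1+u\zeta)-1$. Hence

$$\det R'=(tu\eta^2-1-u\zeta)\det R.$$

For $\eta$ close enough to $1$ the first factor exceeds $\delta$, and $R'$ is then positive definite. □

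Apply (b) along a maximizing sequence, with $u=1.5$ and $t=2.7$. By (a), any $\delta<1.25$ is eventually allowed. Since $D_0=1$, induction gives

$$D_{j+1}\ge\kappa D_j>0\quad(0\le j\le k-2),\qquad\text{where }\kappa=1.25\,e^{-5.04}. \tag{2.9}$$

To bound the norms of a nearly optimal frame, we will compare it with all its rescalings. The next lemma extracts the bound from those comparisons.

Its proof uses the fact that the reciprocal of a nonzero Stieltjes function is a Bernstein function (Schilling, Song and Vondraček 2012, Theorem 7.3), in the following special case. Suppose $F(p)=\sum_{n\ge0}b_n/(p+2n)$, where the $b_n$ are positive and summable. Then there are a constant $d\ge0$ and a positive measure $\pi$ on $(0,\infty)$, with $\int\min\{1,v\}\,\pi(dv)<\infty$, such that

$$\frac1{F(p)}=dp+\int(1-e^{-pv})\,\pi(dv)\qquad(p>0). \tag{2.10}$$

There is no constant term because $F(0+)=+\infty$.

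**LEMMA 2.11 (AVERAGING).** *Let $m\ge1$, $M\ge0$ and $s_1,\dots,s_m>0$. Suppose the function*

$$\lambda\mapsto e^{-2\tau\lambda M}\prod_{l=1}^m\max\{\lambda^2s_l^2-1,\ \kappa\}$$

*attains its maximum over $(0,1]$ at $\lambda=1$. Then $M<2.6m$.*

PROOF. Put $a=\sqrt{1+\kappa}$, $x_l=\log(s_l/a)$ and

$$f(x)=\log\max\{(a^2e^{2x}-1)/\kappa,\ 1\}.$$

With $\lambda=e^{-v}$, the hypothesis reads

$$2\tau M(1-e^{-v})\le\sum_{l=1}^m\big(f(x_l)-f(x_l-v)\big)\qquad(v>0). \tag{$*$}$$

Dividing by $v$ and letting $v\downarrow0$ gives $2\tau M\le\sum_lf'(x_l)$, where $f'$ is the left derivative.

The function $f$ is Lipschitz and nondecreasing, and vanishes on $(-\infty,0]$. For $x>0$ we have $f'(x)=2\sum_{n\ge0}a^{-2n}e^{-2nx}$, so the Laplace transform of $f'$ is

$$F(p)=\sum_{n\ge0}\frac{2a^{-2n}}{p+2n}.$$

Take $d$ and $\pi$ from (2.10), and define

$$g(x)=d\,f'(x)+\int\big(f(x)-f(x-v)\big)\,\pi(dv).$$

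This nonnegative function vanishes for $x\le0$, and is continuous for $x>0$ by dominated convergence. The Laplace transform of $f$ is $F(p)/p$, so by Tonelli's theorem and (2.10) the transform of $g$ is $1/p$. Hence $g=1$ on $(0,\infty)$.

Integrate $(*)$ against $\pi$, and add $d$ times the inequality for the derivatives. By (2.10) with $p=1$,

$$\frac{2\tau M}{F(1)}\le\sum_{l=1}^mg(x_l)\le m.$$

Finally $\kappa<0.01$, so $a<1.005$, and

$$F(1)=a\log\frac{a+1}{a-1}=a\Big(5.04+\log\frac{(a+1)^2}{1.25}\Big)<1.005\times6.2082<6.24.$$

Thus $M<6.24m/2.4=2.6m$. □

**LEMMA 2.12 (RANK-$k$ PERTURBATION).** *If $k\ge2$ and $r>\sigma_k(\Phi)$, then $\operatorname{corank}(\Phi+G)\ge k$ for some $G$ of rank at most $k$ with $\|G\|\le(2.6k-1)r$.*

PROOF. Put $m=k-1$ and take a maximizing sequence for $D_m$, which is positive by (2.9). Replacing $(P,Q)$ by $(\alpha P,\alpha^{-1}Q)$ leaves $S$ unchanged, so we can arrange $\|P\|=\|Q\|$ without lowering the weight. Pass to a subsequence along which $\|P\|^2\to M$ and the singular values of $S$ converge to $s_1\ge\dots\ge s_m$. Then

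$$D_m=e^{-2\tau M}\prod_{l=1}^m(s_l^2-1).$$

Fix $\lambda\in(0,1)$, and let $i$ be the number of indices $l$ with $\lambda^2s_l^2-1>\kappa$. Restrict $\sqrt\lambda P$ to the span of the leading $i$ right singular vectors of $S$, and $\sqrt\lambda Q$ to the span of the corresponding left singular vectors. Far along the sequence this gives $\Lambda$-frames of order $i$. Passing to the limit,

$$D_i\ge e^{-2\tau\lambda M}\prod_{l\le i}(\lambda^2s_l^2-1),$$

and this also holds for $i=0$. Together with (2.9), it yields

$$e^{-2\tau\lambda M}\prod_{l=1}^m\max\{\lambda^2s_l^2-1,\kappa\}\le\kappa^{m-i}D_i\le D_m\le e^{-2\tau M}\prod_{l=1}^m\max\{s_l^2-1,\kappa\}.$$

Lemma 2.11 (averaging) now shows $M<2.6m$.

Apply Lemma 2.8 (bordering) to a frame far along the sequence, with $u=1$ and with $t$ slightly larger than $1+\tau=2.2$. We obtain a frame $(P',Q')$ of order $k$ with

$$\|P'\|\,\|Q'\|\le\tfrac12\big(\|P'\|^2+\|Q'\|^2\big)\le2.6m+1.6=2.6k-1.$$

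The first $k-1$ columns of $P'$ lie in $\Lambda$, and the last lies in $C$. The map $P_1'$ is injective because $S'$ is invertible. Define

$$Gx=-Q'(S'^T)^{-1}\big(\langle P_2'e_i,x\rangle\big)_{i=1}^k.$$

Then $G^*=-P_2'S'^{-1}Q'^*$, so $G^*P_1'=-P_2'$ and (2.4) applies. Since $\|S'^{-1}\|<1$ and $\|P_2'\|\le r\|P'\|$, we have $\|G\|\le(2.6k-1)r$. □

These lemmas combine to give the main result.

**THEOREM 2.13 (DISTANCE TO CORANK $k$).** *Let $\Phi:X\to Y$ be a closed convex process between real Banach spaces. Then for every $k\ge1$,*

$$\sigma_k(\Phi)\le\inf\{\|G\|:\ G\in L(X,Y),\ \operatorname{corank}(\Phi+G)\ge k\}\le\gamma_k\,\sigma_k(\Phi),$$

*where $\gamma_1=1$, $\gamma_2=3$ and $\gamma_k=2.6k-1$ for $k\ge3$. If $X$ and $Y$ are Hilbert spaces, the infimum equals $\sigma_k(\Phi)$. Both statements remain true when $G$ is required to have rank at most $k$.*

PROOF. Lemma 2.5 gives the lower bound, which settles the case $\sigma_k(\Phi)=+\infty$. Otherwise let $r\downarrow\sigma_k(\Phi)$ in Lemmas 2.6, 2.7 and 2.12. □

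NOTES. (1) The case $k=1$ gives (1.2). A process of positive corank is not surjective, while (2.1) and (2.2) show that $\Phi+G$ is surjective whenever $\|G\|<\operatorname{sur}\Phi$.

(2) Let $K$ be a closed convex cone in a separable Banach space. Take a sequence $(z_n)$ dense in the intersection of $K$ with the unit ball, and put $z=\sum2^{-n}z_n$. Then $K+\mathbf Rz$ contains each $-z_n$, so it is dense in the span of $K$. With $K=\operatorname{Gr}\Phi$, this shows that in separable spaces every relaxation is of the first kind.

It also shows that, for separable $Y$, the corank is the least dimension of a subspace $E\subset Y$ with $\Phi(X)+E$ dense. Density means that no nonzero element of $N=N(\Phi)$ vanishes on $E$, and a dimension count then gives $\dim E\ge\operatorname{corank}\Phi$. Conversely, suppose the corank is finite and put $W=N\cap(-N)$. The corank is $\dim W$ if $N=W$, and $\dim W+1$ otherwise. Span $E$ by $\dim W$ vectors separating the points of $W$, together, in the second case, with the point $z$ for $K=\operatorname{cl}\Phi(X)$.

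(3) Let $T\in L(Y,X)$ and let $\Phi$ be the process $T^{-1}$. Its relaxations of order $k-1$ have graphs $\{(Ty+x,y):y\in Y,\ x\in V\}$ for subspaces $V\subset X$ with $\dim V<k$. Hence $1/\sigma_k(\Phi)$ is the *Kolmogorov number*

$$d_k(T)=\inf_{\dim V<k}\ \sup_{y\in B_Y}\operatorname{dist}(Ty,V).$$

The *Hilbert number* $h_k(T)$ is the supremum of the $k$th largest singular value of $U_1TU_2$, over contractions $U_2:\ell_2\to Y$ and $U_1:X\to\ell_2$. In the proof of Lemma 2.12 we now have $S'=Q'^*T^*P_2'$, so for real spaces

$$d_k(T)\le(2.6k-1)\,h_k(T).$$

Ullrich (2026) has the factor $ek$. His bound also covers the larger approximation numbers, which ours does not.

## 3. Sharpness

The constant in Theorem 2.13 must grow linearly. Our example is the summation operator, for which the value $1/(2k-1)$ is familiar from the theory of $s$-numbers (Bakşi, Khan, Lang and Musil 2018).

We use a theorem of Chalendar, Fricain, Popov, Timotin and Troitsky (2009): every $k$-dimensional subspace of $\ell_\infty^n$ contains a vector of norm one that takes the values $-1,1,-1,\dots$ at some $k$ increasing indices.

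**THEOREM 3.1 (SIZE OF THE CONSTANT).** *There is a closed convex process $\Phi:c_0\to\ell_1$ with $\sigma_k(\Phi)=1$ and $\rho_k(\Phi)\ge2k-1$ for every $k$.*

PROOF. Define $T:\ell_1\to c_0$ by $(Ty)_n=\sum_{i\ge n}y_i$, and let $\Phi=T^{-1}$. We have $\|T\|=1$ and $(Te_n)_n=1$. On a bounded subset of a finite-dimensional subspace $V\subset c_0$, the $n$th coordinate tends to zero uniformly. Hence $\operatorname{dist}(Te_n,V)\to1$, and $\sigma_k(\Phi)=1$ by Note 3.

Here $C=\{(T^*\mu,\mu):\mu\in\ell_1\}$, and $T^*\mu\in\ell_\infty$ is the sequence of partial sums of $\mu$. Suppose $\operatorname{corank}(\Phi+G)\ge k$. By (2.4), $\|\mu\|_1\le\|G\|\,\|T^*\mu\|_\infty$ on some $k$-dimensional subspace $Z\subset\ell_1$.

Given $\varepsilon\in(0,1)$, choose $n$ so that truncation to $n$ coordinates retains at least the fraction $1-\varepsilon$ of the norm of each vector in $T^*Z$. The quoted theorem gives $\mu\in Z$ with $\|T^*\mu\|_\infty\le1/(1-\varepsilon)$ whose partial sums alternate between $-1$ and $1$ at $k$ indices. Then $\|\mu\|_1\ge1+2(k-1)$, so $\|G\|\ge(1-\varepsilon)(2k-1)$. □

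We next determine the spaces in which the constant is $1$. By the bipolar theorem, every finite-dimensional closed convex cone in $Y^*\times X^*$ is the adjoint graph of a closed convex process. We can therefore test the identity $\rho_k=\sigma_k$ by prescribing $C$.

**LEMMA 3.2 (LINEAR SELECTION).** *Let $k\ge2$. Suppose that $Z=\operatorname{span}C$ is finite-dimensional, that $\dim\Lambda=k-1$, and that*

(i) *$\|\mu\|<\|\nu\|$ for every nonzero $(\nu,\mu)\in\Lambda$;*

(ii) *for each $c\in C\setminus\Lambda$, the coset $c+\Lambda$ contains a pair with $\|\mu\|\ge\|\nu\|$.*

*If $\rho_k(\Phi)=\sigma_k(\Phi)$, there is a linear projection $\Pi$ on $Z$, with kernel $\Lambda$, such that $\|\mu\|\ge\|\nu\|$ for all $(\nu,\mu)\in\Pi(C)$.*

PROOF. In (2.4) the pairs $c_1,\dots,c_{k-1}$ must span $\Lambda$. Thus $\nu\ne0$ and $\mu=-G^*\nu$ throughout $c_k+\Lambda$, and (ii) gives $\|G\|\ge1$. Hence $\sigma_k(\Phi)=\rho_k(\Phi)\ge1$.

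By (i), the maximum $\theta$ of $\|\mu\|/\|\nu\|$ on $\Lambda\setminus\{0\}$ is less than $1$. Relaxations $\Psi$ of the second kind have $\operatorname{sur}\Psi\le\theta$. So there are numbers $\theta_n\in(\theta,1)$ tending to $1$, and subspaces $E_n$ of dimension at most $k-1$, such that $\|\mu\|\ge\theta_n\|\nu\|$ on $C\cap E_n^\perp$.

It follows that $\Lambda\cap E_n^\perp=\{0\}$, so $Z=\Lambda\oplus(Z\cap E_n^\perp)$. The projection $\Pi_n$ onto the second summand maps $C$ into $C\cap E_n^\perp$. If $(\Pi_nc)$ were unbounded for some $c\in C$, normalizing and passing to a subsequence would produce a nonzero element of $\Lambda$ violating (i). Thus $(\Pi_n)$ is bounded, and any cluster point serves as $\Pi$. □

**THEOREM 3.3 (CHARACTERIZATION OF HILBERT SPACES).** *Suppose $X\ne\{0\}$ and $2\le k<\dim Y$. Then $\rho_k(\Phi)=\sigma_k(\Phi)$ for every closed convex process $\Phi:X\to Y$ if and only if $X$ and $Y$ are both Hilbert spaces in their given norms.*

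PROOF. Sufficiency is part of Theorem 2.13, so assume the identity holds for every process.

*The space $Y$.* Take subspaces $W\subset U\subset Y^*$ of dimensions $k-1$ and $k+1$, and a unit vector $\mu_0\in X^*$. Lemma 3.2 applies to

$$C=\{(\nu,t\mu_0):\ \nu\in U,\ t\ge\operatorname{dist}(\nu,W)\},\qquad\Lambda=W\times\{0\}.$$

The resulting projection has the form $\Pi(\nu,t\mu_0)=(\Pi_0\nu+tw,t\mu_0)$, where $w\in W$ and $\Pi_0$ is a projection on $U$ with kernel $W$. For unit vectors $\nu\in U$ we get $\|\pm\Pi_0\nu+w\|\le1$, so $\|\Pi_0\|\le1$.

The range of $\Pi_0^*$ is the annihilator of $W$, which is an arbitrary two-dimensional subspace of $U^*$. By the theorem of Kakutani (1939), a real normed space of dimension at least three is an inner product space if each two-dimensional subspace is the range of a norm-one projection. Thus every such $U$ is Euclidean, and $Y$ is a Hilbert space.

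*The space $X$.* We may assume $\dim X\ge2$. Take linearly independent $\phi,\psi\in X^*$ with $\|\psi\|<1$, and define $p\ge0$ on $X^*$ by

$$p(\mu)^2=\max_{s\in\mathbf R}\big(\|\mu+s\psi\|^2-s^2\big)=\sup_{x\in B_X}\frac{\langle\mu,x\rangle^2}{1-\langle\psi,x\rangle^2}. \tag{3.4}$$

Then $p$ is a norm, and $\|\mu\|\le p(\mu)\le(1-\|\psi\|^2)^{-1/2}\|\mu\|$. Put $m_t=\phi+t\psi$. We will show that the convex function $h(t)=p(m_t)^2$ is a quadratic polynomial.

Choose orthonormal $e_1,e_2,f_1,\dots,f_{k-1}$ in $Y^*$, and let $\Lambda$ be the span of $(f_1,\psi)$ and the pairs $(f_i,0)$ for $2\le i\le k-1$. Let $t$ lie in a fixed compact interval and let $\delta>0$ be small. With $\alpha=\frac12(p(m_{t+\delta})-p(m_{t-\delta}))$, define pairs $c_i=(\nu_i,\mu_i)$ by

$$c_1=(p(m_{t+\delta})e_1,\ m_{t+\delta}),\qquad c_2=(-p(m_{t-\delta})e_1,\ m_{t-\delta}),\qquad c_{3,4}=\big(\alpha e_1\pm\sqrt{h(t)-\alpha^2}\,e_2,\ m_t\big).$$

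Then $c_1+c_2=c_3+c_4$ and $\|\nu_i\|=p(\mu_i)$.

We claim that $\|\nu\|\le p(\mu)$ on the convex cone $C_0$ generated by these four pairs. Scale each pair so that $\|\nu_i\|=1$. As $\delta\to0$, uniformly in $t$, the first components tend to $\pm e_1,\pm e_2$ and the second components have a common limit. For small $\delta$ the scaled pairs therefore satisfy $\langle\nu_i,\nu_j\rangle\le\frac14$ and $p(\mu_i-\mu_j)\le\frac14$ for $i\ne j$. Consider a nonnegative combination whose largest coefficient is $1$ and whose other coefficients sum to $\beta$. It satisfies

$$\|\nu\|^2\le1+\tfrac32\beta+\tfrac14\beta^2\le\big(1+\tfrac34\beta\big)^2\le p(\mu)^2,$$

which proves the claim.

The polyhedral cone $C=\Lambda+C_0$ has lineality space $\Lambda$, because the coefficient of $\phi$ in the second component vanishes on $\Lambda$ and equals $1$ at each $c_i$. Condition (i) of Lemma 3.2 holds since $\|\psi\|<1$. For (ii), add $s(f_1,\psi)$ to a point $(\nu,\mu)\in C_0$, where $s$ attains the maximum in (3.4), and use the claim.

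Let $\Pi$ be the resulting projection, and let $s_i$ be the coefficient of $(f_1,\psi)$ in $\Pi c_i-c_i\in\Lambda$. Then

$$s_1+s_2=s_3+s_4,\qquad\|\mu_i+s_i\psi\|^2\ge p(\mu_i)^2+s_i^2.$$

So $s_i$ attains the maximum in (3.4) for $\mu_i$. Whenever $s$ attains that maximum for $m_t$, we have $h(t+v)\ge h(t)+2sv-v^2$ for all $v$, and hence $h'(t)=2s$ if the derivative exists. Consequently, for each small $\delta$,

$$h'(t+\delta)+h'(t-\delta)=2h'(t)$$

for all but countably many $t$ in the interval. Dividing by $\delta^2$ and letting $\delta\to0$ shows that $h'''=0$ as a distribution. The interval was arbitrary, so $h$ is a quadratic polynomial.

By homogeneity, $p^2$ is a quadratic form on the plane spanned by $\phi$ and $\psi$. Replace $\psi$ by $\varepsilon\psi$ and let $\varepsilon\to0$. Then $p$ converges to the norm of $X^*$, which therefore satisfies the parallelogram law on this plane. The plane was arbitrary, so $X$ is a Hilbert space. □

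## 4. Two further distances in Hilbert space

In this section $X$ and $Y$ are Hilbert spaces, identified with their duals. The corank of a linear map can be generalized to processes in other ways, and the singular values give the corresponding distances too.

One way is to count the linearly independent inequalities valid on the range. The next result allows any prescribed number $j<k$ of them to be equations. Let $\Phi_0$ be the linear process with graph $\operatorname{Gr}\Phi\cap(-\operatorname{Gr}\Phi)$. Its adjoint graph is $\operatorname{cl}(C-C)$.

**THEOREM 4.1 (EQUATIONS AND INEQUALITIES).** *Let $\Phi$ be a closed convex process between real Hilbert spaces, and let $0\le j<k$. Consider the maps $G\in L(X,Y)$ for which $N(\Phi+G)$ contains a $j$-dimensional subspace and spans a space of dimension at least $k$. The infimum of their norms is*

$$\max\{\sigma_{j+1}(\Phi),\ \sigma_k(\Phi_0)\}.$$

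PROOF. For any such $G$ we have $\operatorname{corank}(\Phi+G)\ge j+1$ and $\operatorname{corank}(\Phi_0+G)\ge k$. Lemma 2.5 gives the lower bound.

Let $r$ exceed the maximum. The proof of Lemma 2.6 gives a $j$-dimensional subspace $W\subset\Lambda$ and a pair $c\in C\setminus W$ such that $q$ is negative definite on $W+\mathbf Rc$. Applied to $\Phi_0$, it gives a $k$-dimensional subspace of $\operatorname{cl}(C-C)$ on which $q$ is negative definite. Perturbing a basis, we may take this subspace in $C-C$.

Choose a finitely generated cone $C_1\subset C$, containing $W$ and $c$, whose span $Z$ contains this subspace. Moving $c$ slightly, we may assume it lies in the relative interior of $C_1$. By Sylvester's law of inertia, $W+\mathbf Rc$ extends to a $k$-dimensional subspace $Z_0\subset Z$ on which $q$ is negative definite. The set $C_1\cap Z_0$ contains $W$, and it spans $Z_0$ because it is a neighbourhood of $c$ in $Z_0$. As in Lemma 2.6, there is $G$ with $\|G\|\le r$ and $\mu=-G^*\nu$ on $Z_0$. This $G$ has the required properties. □

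Another way is to ask for exact solvability. Define the *deficiency* $\operatorname{def}\Phi$ as the least dimension of a subspace $E\subset Y$ with $\Phi(X)+E=Y$, or $+\infty$ if no finite-dimensional subspace works. Here we also need an analogue of the essential minimum modulus of an operator (Bouldin 1981):

$$\sigma_{\rm ess}(\Phi)=\inf\{\liminf\|\mu_n\|:\ (\nu_n,\mu_n)\in C,\ \|\nu_n\|=1,\ (\nu_n,\mu_n)\to0\text{ weakly}\}.$$

**THEOREM 4.2 (DISTANCE TO DEFICIENCY $k$).** *For a closed convex process $\Phi$ between real Hilbert spaces and every $k\ge1$,*

$$\inf\{\|G\|:\ G\in L(X,Y),\ \operatorname{def}(\Phi+G)\ge k\}=\min\{\sigma_k(\Phi),\ \sigma_{\rm ess}(\Phi)\}.$$

PROOF. Let $E\subset Y$ be a finite-dimensional subspace, with orthogonal projection $P_E$. Apply (2.1) and (2.2) to the closed convex process $(x,y)\mapsto\Phi(x)+y$ on $X\times E$. This shows that $\Phi(X)+E\ne Y$ exactly when $C$ contains a sequence with

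$$\|\nu_n\|=1,\qquad\|\mu_n\|\to0,\qquad P_E\nu_n\to0. \tag{4.3}$$

Call $\Phi$ *degenerate* if $C$ contains a weakly null sequence with $\|\nu_n\|=1$ and $\|\mu_n\|\to0$. A degenerate process has infinite deficiency.

We show that any other process has deficiency equal to its corank. A dimension count gives $\operatorname{def}\Phi\ge\operatorname{corank}\Phi$. For the converse write $N=N(\Phi)$. The subspace $W=N\cap(-N)$ is finite-dimensional, since an orthonormal sequence in it would make $\Phi$ degenerate. If $N=W$, put $E=W$.

Otherwise let $D$ be the weak closure of the set of unit vectors in $N\cap W^\perp$. If $D$ contained $0$, we could choose such unit vectors with $|\langle\nu_n,\nu_i\rangle|<1/n$ for $i<n$. They would form a weakly null sequence, which is excluded. Hence each element of $D$ lies in $N\setminus W$, and so is strictly positive somewhere on $\Phi(X)$. By weak compactness, some finite sum $y_0$ of points of $\Phi(X)$ satisfies $\langle\nu,y_0\rangle>0$ for all $\nu\in D$. Put $E=W+\mathbf Ry_0$.

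In both cases $\dim E\le\operatorname{corank}\Phi$, and no nonzero element of $N$ is orthogonal to $E$. For a sequence as in (4.3), every weak cluster point of $(\nu_n)$ lies in $N$ and is orthogonal to $E$. The sequence would thus be weakly null, which is excluded. So $\Phi(X)+E=Y$.

It follows that $\operatorname{def}(\Phi+G)\ge k$ exactly when $\Phi+G$ is degenerate or has corank at least $k$. By Theorem 2.13, it remains to show that the distance to degeneracy is $\sigma_{\rm ess}(\Phi)$.

If $\Phi+G$ is degenerate, then $C$ contains a weakly null sequence with $\|\nu_n\|=1$ and $\|\mu_n+G^*\nu_n\|\to0$. Thus $\sigma_{\rm ess}(\Phi)\le\|G\|$.

Conversely, let $r>\sigma_{\rm ess}(\Phi)$, and take a weakly null sequence in $C$ with $\|\nu_n\|=1$ and $\sup\|\mu_n\|<r$. Along a subsequence, the Gram–Schmidt process gives orthogonal sequences $(\nu_n')$ and $(\mu_n')$ with

$$\|\nu_n'\|=1,\qquad\|\mu_n'\|\le r,\qquad\|\nu_n-\nu_n'\|+\|\mu_n-\mu_n'\|\to0.$$

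Define $G$ by $G^*\nu=-\sum_n\langle\nu,\nu_n'\rangle\mu_n'$. Then $\|G\|\le r$ and $\|\mu_n+G^*\nu_n\|\to0$, so $\Phi+G$ is degenerate. □

NOTE. The second term in the minimum cannot be dropped. For $\Phi(x)=x+\ell_2^+$ on $\ell_2$ we have $C=\{(\nu,\nu):\nu\ge0\}$, so $\sigma_{\rm ess}(\Phi)=1$ while $\sigma_2(\Phi)=+\infty$.

## 5. Distance to inconsistency with redundancy

Let $X$ and $Y$ again be real Banach spaces, ordered by closed convex cones $K_X$ and $K_Y$. For $A\in L(X,Y)$ and $b\in Y$, consider the system

$$Ax\le b,\qquad x\ge0. \tag{5.1}$$

A functional $\nu\in Y^*$ is a *certificate* of inconsistency if it is nonnegative on $K_Y$ and $AK_X$ and satisfies $\langle\nu,b\rangle<0$. It is a *redundancy* if it vanishes on $K_Y$, on $AK_X$ and at $b$, so that it combines the constraints into the equation $0=0$. Let $I_k$ be the set of data $(A,b)$ having a certificate and $k-1$ linearly independent redundancies.

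Following Renegar (1995) and Lewis (1999), we homogenize the system. Let $\Phi_{A,b}(x,t)$ be $Ax-tb+K_Y$ when $x\in K_X$ and $t\ge0$, and empty otherwise. Fix a product norm on $X\times\mathbf R$, and measure $(A,b)$ by the operator norm of $(x,t)\mapsto Ax-tb$. The norm $\|x\|+|t|$, for example, gives $\max\{\|A\|,\|b\|\}$.

**THEOREM 5.2 (DISTANCE TO INCONSISTENCY WITH REDUNDANCY).** *For every $k\ge1$,*

$$\sigma_k(\Phi_{A,b})\le\operatorname{dist}((A,b),I_k)\le\gamma_k\,\sigma_k(\Phi_{A,b}).$$

*The first inequality is an equation when $X$ and $Y$ are Hilbert spaces and $X\times\mathbf R$ has the norm $(\|x\|^2+t^2)^{1/2}$.*

PROOF. The redundancies are exactly the functionals vanishing on the range of $\Phi_{A,b}$. A certificate is nonnegative on that range and is not a redundancy. So data in $I_k$ give a process of corank at least $k$.

Conversely, suppose $\nu_1,\dots,\nu_k$ show that $\operatorname{corank}\Phi_{A,b}\ge k$. Choose $y\in Y$ with $\langle\nu_i,y\rangle=0$ for $i<k$ and $\langle\nu_k,y\rangle=-1$. Since $\langle\nu_k,b\rangle\le0$, we have $(A,b+\varepsilon y)\in I_k$ for every $\varepsilon>0$.

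The two sets of data therefore have the same closure. Linear perturbations of $\Phi_{A,b}$ correspond isometrically to perturbations of $(A,b)$, so $\operatorname{dist}((A,b),I_k)=\rho_k(\Phi_{A,b})$. Now apply Theorem 2.13. □

For $k=1$ and the norm $\|x\|+|t|$, the common value is Renegar's distance to inconsistency for (5.1), in the form given by Theorem 3.4 of Lewis (1999).
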